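\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\allowdisplaybreaks

\title{Robust invariance from noisy data in high dimension:\\
limit shape and sample threshold\\ for random box-bounded disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear program decides whether some feedback gain makes a polytope robustly invariant for all linear systems consistent with noisy data. We determine how much data this program needs when the system is large. The data are one stationary, uniformly mixing trajectory of a system with $n$ states and $m=O(n)$ inputs, under linear feedback and random excitation. The disturbance has i.i.d.\ symmetric entries that fill a known box, with a power law at its boundary. The length $T$ lies between two powers of $n$ with exponents above one. We prove that, as $n\to\infty$, the rescaled set of consistent systems has, in each direction fixed in advance, the support function of an explicit convex body. This yields an explicit number $\Gamma$ such that, with high probability, the program is infeasible for $T\le(1-\varepsilon)n\Gamma$ and, if the polytope has polynomially many vertices, feasible for $T\ge(1+\varepsilon)(n+m)\Gamma$. The transition is then sharp when $m=o(n)$. For arbitrary polytopes, the threshold is correct up to a constant factor.
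\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard way to keep a disturbed system within its constraints is to make a set robustly invariant by feedback \cite{blanchini}. When the system is known only through a noisy experiment, the feedback has to work for the whole set $\mathcal V_T$ of models that could have produced the $T$ recorded samples. For polyhedral constraints and disturbances, Bisoffi, De Persis and Tesi \cite{bisoffi} showed that such a gain exists if and only if a linear program built from the data is feasible.

That program says whether the data at hand suffice. It does not say how much data to collect. The simulations in \cite[Fig.~4]{bisoffi} show a boundary between feasible and infeasible experiments, and a quantitative description of $\mathcal V_T$ is the first problem left open there. The set $\mathcal V_T$ is a random polytope in dimension $n(n+m)$, and its constraints are dependent: the disturbance that fixes the offset of one constraint also enters the normals of the later ones.

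We describe this polytope, and locate the boundary, for large systems. We consider (i)~a box of disturbances, filled by i.i.d.\ symmetric entries with a power law at the boundary; (ii)~one stationary trajectory with bounded mixing time, under linear feedback and random excitation; (iii)~$m=O(n)$ inputs and a length $T$ between $n^{1+c}$ and a power of $n$.

\textbf{Contribution.} Our first result is a limit shape. In each direction fixed in advance, the support function of $\mathcal V_T$ around the true system is, up to a factor $1+o(1)$, that of an explicit deterministic body (Theorem~\ref{thm:shape}). Our second result concerns the linear program (Theorem~\ref{thm:threshold}). For an explicit number $\Gamma$, no gain can be certified with fewer than $(1-\varepsilon)n\Gamma$ samples. If the polytope has polynomially many vertices, $(1+\varepsilon)(n+m)\Gamma$ samples suffice, and for any polytope a constant multiple of $(n+m)\Gamma$ suffices. For uniform disturbances and uniform, binary or Gaussian excitation, $\Gamma$ is determined within $4\%$ by the model and the covariance of the data (Proposition~\ref{prop:ellipsoid}).

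\textbf{Related work.} The size of membership sets under random noise was studied for regression in \cite{bai,akcay}, and for the related Chebyshev estimator in \cite{yineykov}. For linear systems with box-bounded disturbances, Li et al.\ \cite{li} bound the Frobenius diameter of $\mathcal V_T$ by $\tilde O(n^{3/2}(n+m)^2/T)$ and leave the right dependence on the dimension open. Other convex disturbance sets are treated in \cite{xuli}, bilinear and nonlinear systems in \cite{yiluyu,musavi}, and optimality of the rate $1/T$ in \cite{zeng}. These results are non-asymptotic, and \cite{li,xuli} allow more general feedback than we do. A bound on the diameter, however, does not locate the feasibility boundary. In our setting the diameter is of order $\sqrt n\,(n+m)/T$ for uniform disturbances and well-conditioned data (Remark~\ref{rem:diam}), and we also obtain the dependence on the direction and the leading constant.

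Exact asymptotics are known for random polyhedra with independent constraints, starting from the perceptron \cite{gardner,shcherbina}. For Gaussian constraints they follow from comparison inequalities \cite{thrampoulidis,stojnic}. The closest result is Kabluchko's \cite{kabluchko}: the zero cell of an isotropic Poisson hyperplane tessellation in dimension $q$ has asymptotically $\sqrt{2\pi/3}\,q^{3/2}$ facets on average. This number is proportional to the expected mean width of the cell, and the same constant appears in Proposition~\ref{prop:ellipsoid}. The constraints produced by a trajectory are dependent and not rotation invariant. To treat them we adapt the leave-one-out method of El Karoui et al.\ \cite{elkaroui13,elkaroui18} to hard constraints, and combine it with a decoupling in time.

\textbf{Structure.} Section~\ref{sec:prel} collects notation and tools. Section~\ref{sec:main} states the problem and the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:example} works out an example.

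\section{Notation and preliminaries}
\label{sec:prel}

We write $(x,u)$ for a stacked vector, $|\cdot|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The support function of a set is $h_{\mathcal A}(v):=\sup_{z\in\mathcal A}v^\top z$, and $s_+:=\max\{s,0\}$. The letter $G$ denotes a standard Gaussian variable independent of everything else.

Our results are asymptotic in $p:=n+m$. An integer $L\ge2$ and a function $\phi$, with parameters $\alpha,\kappa>0$, are introduced in Section~\ref{sec:formulation} and stay fixed. Constants $c,C>0$ depend only on them and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $D>0$, its probability is at least $1-p^{-D}$ for $p\ge p_0$. Here $p_0$ depends only on $D$, $L$, $\phi$ and the accuracy $\varepsilon$ in the statement, if there is one. Terms $o(1)$ are uniform in the same sense. Polynomially many such events hold simultaneously w.o.p. As is customary in random matrix theory, $X\prec Y$ or $X=O_\prec(Y)$ means that $|X|\le p^\varepsilon Y$ w.o.p.\ for every $\varepsilon>0$.

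A random vector $a\in\real^q$ is \emph{regular} if $a=N\zeta$, where $NN^\top=I$ and $\zeta$ is a finite or infinite sequence of independent symmetric variables with unit variance and sub-Gaussian norm at most a constant. For a symmetric random vector $a$, define
\begin{equation}
\label{body}
J_a(y,r):=\frac{\E|a^\top y+rG|^{2+\alpha}}{(\alpha+1)(\alpha+2)},\qquad
\mathcal C_a:=\{y\colon J_a(y,r)\le r^2\text{ for some }r\ge0\}.
\end{equation}

\begin{lemma}
\label{lemma:body}
Let $a$ be regular. Then $\sqrt{J_a}$ is convex, and $J_a(y,r)\le r^2$ implies $|y|^2+r^2\le C$. There is a constant $r_0>0$ such that $\sqrt{J_a(y,r_0)}\le r_0/2$ whenever $|y|\le r_0$. Hence $\mathcal C_a$ is a symmetric convex body between two centered balls of constant radii.
\end{lemma}
\begin{proof}
By symmetry and a beta integral,
\begin{equation}
\label{J integral}
J_a(y,r)=\int_0^\infty\E(a^\top y+rG-\sigma)_+^2\,\alpha\sigma^{\alpha-1}d\sigma.
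\end{equation}
So $\sqrt{J_a}$ is an $L^2$ norm of nonnegative convex functions of $(y,r)$, and is convex. The other claims follow since $J_a(y,r)$ lies between constant multiples of $(|y|^2+r^2)^{1+\alpha/2}$.
\end{proof}

We use three known results.

\begin{fact}\emph{\cite[Chs.~2, 4, 6]{vershynin}}
\label{fact:conc}
Let $\zeta$ have independent centered entries with sub-Gaussian norm at most a constant. For a vector $\theta$, a matrix $Q$ and $s>0$,
\begin{equation*}
\Prob(|\theta^\top\zeta|>s|\theta|)\le2e^{-cs^2},\qquad
\Prob(|\zeta^\top Q\zeta-\E\zeta^\top Q\zeta|>s)\le2e^{-c\min\{s^2/\|Q\|_F^2,\,s/\|Q\|\}}.
\end{equation*}
If $a_1,\dots,a_M$ are independent copies of a regular vector in $\real^q$, then $\|\sum_ta_ta_t^\top\|\le C(M+q)$ with probability at least $1-2e^{-q}$.
\end{fact}

\begin{fact}\emph{\cite{vc}}
\label{fact:vc}
For each $c_0>0$ there is $C_0$ with the following property. With probability at least $1-e^{-q}$, a sample of $C_0q$ or more i.i.d.\ points in $\real^q$ meets every half-space of probability at least $c_0$.
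\end{fact}

\begin{fact}\emph{(Tur\'an--Nazarov \cite{nazarov})}
\label{fact:nazarov}
For distinct integers $t_1,\dots,t_k$, numbers $b_1,\dots,b_k$ and a set $\Omega\subseteq[0,1]$ of measure $|\Omega|>0$, we have
$\sum_j|b_j|\le(C/|\Omega|)^{k-1}\sup_{\omega\in\Omega}|\sum_jb_je^{2\pi\mathrm it_j\omega}|$,
where $C$ is an absolute constant.
\end{fact}

\section{Data requirements for robust invariance}
\label{sec:main}

\subsection{The problem formulation}
\label{sec:formulation}

Consider the system
\begin{equation}
\label{sys}
x^+=Ax+Bu+d,\qquad d\in\mathcal D_\delta:=[-\delta,\delta]^n,
\end{equation}
with $x\in\real^n$, $u\in\real^m$ and known $\delta>0$. Let $w(t):=(x(t),u(t))\in\real^p$. The models consistent with $T$ samples are
\begin{equation*}
\mathcal V_T:=\{V\in\real^{n\times p}\colon x(t+1)-Vw(t)\in\mathcal D_\delta\text{ for }0\le t<T\}.
\end{equation*}
Since $\mathcal D_\delta$ is a box, $V\in\mathcal V_T$ if and only if, for each $i$, row $i$ of $V-[A\ B]$ belongs to
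\begin{equation}
\label{Z}
\mathcal Z_i:=\{z\in\real^p\colon|d_i(t)-z^\top w(t)|\le\delta\text{ for }0\le t<T\}.
\end{equation}
Let $\mathcal S:=\{x\colon\mathrm Sx\le\one\}$ be bounded, with vertices $x^j$, and let the rows $\mathrm S_k$ of $\mathrm S$ be nonzero. By \cite[Thm.~1]{bisoffi}, the existence of a gain $K$ such that
\begin{equation}
\label{rob-inv}
V(x,Kx)+d\in\mathcal S\quad\text{for all }x\in\mathcal S,\ d\in\mathcal D_\delta,\ V\in\mathcal V_T
\end{equation}
is equivalent to feasibility of a linear program, which we call \emph{the linear program}.

\begin{problem}
\label{probl}
Describe $\mathcal V_T$, and find the length $T$ at which the linear program becomes feasible.
\end{problem}

The guarantee \eqref{rob-inv} is deterministic. The next assumptions serve only to predict when it is obtained.

\begin{assumption}[Disturbance]
\label{ass:dist}
The entries $d_i(t)$ are i.i.d.\ copies of $\delta\xi\phi(U)$, where the uniform sign $\xi$ and the uniform variable $U\in[0,1]$ are independent. The function $\phi\colon[0,1]\to[0,1]$ is nonincreasing and H\"older continuous, and $1-\phi(s)\sim\kappa s^{1/\alpha}$ as $s\to0$.
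\end{assumption}

Thus an entry falls within $\delta s$ of its bounds with probability about $(s/\kappa)^\alpha$. The uniform law has $\alpha=\kappa=1$, a truncated Gaussian has $\alpha=1$, and the triangular law has $\alpha=2$.

\begin{assumption}[Experiment]
\label{ass:exp}
The input is $u(t)=K_0x(t)+\Theta e(t)$, where $\Theta$ is invertible and $A_0:=A+BK_0$ is Schur. The vectors $e(t)$ are i.i.d.\ and independent of the disturbance. Their entries are independent and symmetric, with unit variance and sub-Gaussian norm at most $L$. The trajectory is stationary, and the covariance $\Sigma_x$ of the state satisfies $A_0^L\Sigma_x(A_0^L)^\top\preceq\Sigma_x/2$.
\end{assumption}

The last condition bounds the mixing time. Controllability is not required, and the covariance $\Sigma\succ0$ of $w(t)$ may be badly conditioned.

\begin{assumption}[Sizes]
\label{ass:size}
We have $p\le Ln$ and $p^{1+1/L}\le T\le p^L$.
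\end{assumption}

\subsection{The limit shape of the consistent set}

With \eqref{body}, define
\begin{equation*}
\mathcal C:=\mathcal C_{w(0)}\subset\real^p,\qquad\vartheta_q:=\kappa\delta\,(q/T)^{1/\alpha}.
\end{equation*}
Our main result compares each $\mathcal Z_i$ with $\vartheta_p\mathcal C$. It also covers sections of $\mathcal Z_i$, which we need because the gain may depend on the data. The proof is in Sections~\ref{sec:iid} and~\ref{sec:proof shape}.

\begin{theorem}
\label{thm:shape}
Let Assumptions~\ref{ass:dist}--\ref{ass:size} hold and let $\varepsilon>0$. Fix, independently of the data, a row $i$, a vector $v\in\real^p$ and a subspace $\mathcal F\subseteq\real^p$ of dimension $q\ge p/L$. Then, w.o.p.,
\begin{equation}
\label{shape}
(1-\varepsilon)\,\vartheta_q\,h_{\mathcal C\cap\mathcal F}(v)\le h_{\mathcal Z_i\cap\mathcal F}(v)\le(1+\varepsilon)\,\vartheta_q\,h_{\mathcal C\cap\mathcal F}(v).
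\end{equation}
Moreover, $\mathcal Z_i\subseteq C\vartheta_p\mathcal C$ w.o.p.
\end{theorem}

\begin{remark}[Diameter]
\label{rem:diam}
By Lemma~\ref{lemma:body}, $\mathcal C$ lies between constant multiples of $\mathcal E:=\{y\colon y^\top\Sigma y\le1\}$. Take $v$ along the longest axis of $\mathcal E$. Theorem~\ref{thm:shape} then shows that the Frobenius diameter of $\mathcal V_T$ is, w.o.p., between constant multiples of $\delta\sqrt{n\|\Sigma^{-1}\|}\,(p/T)^{1/\alpha}$.
\end{remark}

\subsection{The threshold of the linear program}

For a gain $K$, let $w^j_K:=(x^j,Kx^j)$ and
\begin{equation}
\label{rho}
\rho(K):=\min_{j,k}\frac{1-\delta\|\mathrm S_k\|_1-\mathrm S_k(A+BK)x^j}{\|\mathrm S_k\|_1\,h_{\mathcal C}(w^j_K)},\qquad\rho^\star:=\sup_K\rho(K).
\end{equation}
The numerators are the slacks of the model-based invariance conditions. So $\rho^\star>0$ exactly when these conditions are strictly feasible, and $\rho^\star$ is finite because $\mathcal S$ is bounded. For positive $\rho(K)$ and $\rho^\star$, set
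\begin{equation*}
\Gamma(K):=(\kappa\delta/\rho(K))^\alpha,\qquad\Gamma:=(\kappa\delta/\rho^\star)^\alpha.
\end{equation*}
These numbers are deterministic and do not depend on $T$. The next theorem is proved in Section~\ref{sec:proof threshold}.

\begin{theorem}
\label{thm:threshold}
Let Assumptions~\ref{ass:dist}--\ref{ass:size} hold, let $\rho^\star>0$ and let $0<\varepsilon<1$. Each of the next statements holds w.o.p.
\begin{enumerate}[leftmargin=16pt]
\item If $T\le(1-\varepsilon)\,n\,\Gamma$, the linear program is infeasible.
\item If $T\ge(1+\varepsilon)(n+m)\Gamma$ and $\mathcal S$ has at most $p^L$ vertices, it is feasible.
\item If $T\ge C(n+m)\Gamma$, it is feasible whatever the number of vertices.
\item Let $K$ be deterministic with $\rho(K)>0$, and let $\mathcal S$ have at most $p^L$ vertices. Then \eqref{rob-inv} holds if $T\ge(1+\varepsilon)(n+m)\Gamma(K)$, and fails if $T\le(1-\varepsilon)(n+m)\Gamma(K)$.
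\end{enumerate}
\end{theorem}

For polynomially many vertices, the transition is therefore sharp for verifying a given gain, and it is sharp for designing a gain when $m=o(n)$. The linear program has one block of variables per vertex, so this case contains all instances of polynomial size. When $m$ is proportional to $n$, we locate the design transition only within the factor $(n+m)/n$.

\begin{remark}[Meaning of the lower bound]
Statement~1 applies to every method that returns a gain satisfying \eqref{rob-inv}. It does not apply to tests that may err with small probability. Indeed, by \eqref{shape} for $\pm v$, the range of $z^\top v$ over $\mathcal Z_i$ is asymptotically centered at zero, so its midpoint is much closer to the truth than its endpoints are.
\end{remark}

\subsection{An ellipsoidal formula}

For the most common disturbance and excitation laws, $\mathcal C$ is nearly a multiple of $\mathcal E$. The proof is in Section~\ref{sec:proof ellipsoid}.

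\begin{proposition}
\label{prop:ellipsoid}
Under Assumption~\ref{ass:exp}, let the disturbance be i.i.d.\ uniform on $\mathcal D_\delta$, and let each entry of $e(t)$ be uniform, binary or Gaussian. Then
$\sqrt{2\pi/3}\;\mathcal E\subseteq\mathcal C\subseteq\frac32\,\mathcal E$.
\end{proposition}

Since $\sqrt{2\pi/3}>1.447$, replacing $h_{\mathcal C}(w)$ in \eqref{rho} by $\sqrt{2\pi/3}\,|\Sigma^{-1/2}w|$ changes $\Gamma$ by less than $4\%$. After this replacement, $\rho^\star$ is found by bisection on a second-order cone program.

\section{Proofs}
\label{sec:proofs}

We first solve the problem for independent constraints, and then reduce the trajectory to that case. Throughout, $\lambda:=\log p$ and $p$ is large.

\subsection{Independent constraints}
\label{sec:iid}

In this subsection $p/(2L)\le q\le p$, the vector $a\in\real^q$ is regular, and $v\in\real^q$ satisfies $1/2\le|v|\le1$. The variable $\sigma$ is independent of $a$, with density proportional to $\sigma^{\alpha-1}$ on $[\lambda^{-1},\lambda^2]$. We take $M=(1+o(1))q\lambda^{2\alpha}$ independent copies $(a_t,\sigma_t)$ of $(a,\sigma)$ and set
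\begin{equation*}
\mathcal P:=\{y\in\real^q\colon a_t^\top y\le\sigma_t\text{ for all }t\}.
\end{equation*}
We approximate the maximizer of $v^\top y$ on $\mathcal P$ by the minimizer $\hat y$ of
\begin{equation}
\label{F}
F(y):=\frac1q\sum_t\psi(a_t^\top y-\sigma_t)+\frac{|y|^2}{2\lambda}-v^\top y,\qquad
\psi(s):=\lambda^8\log(1+e^{\lambda^4s}).
\end{equation}

\begin{proposition}
\label{prop:iid}
W.o.p., all $y\in\mathcal P$ satisfy $|y|\le C$, we have $a_t^\top\hat y\le\sigma_t-\lambda^{-4}$ for all $t$, and both $h_{\mathcal P}(v)$ and $v^\top\hat y$ equal $h_{\mathcal C_a}(v)+o(1)$.
\end{proposition}

The proof uses four lemmas. The functions $\psi,\psi',\psi''$ are positive, and $\psi',\psi'',|\psi'''|$ are at most $\lambda^{20}$. Moreover,
\begin{equation}
\label{psi}
\psi''\le\lambda^8\psi,\qquad
\psi'(s)\ge\tfrac14\lambda^{12}\ \text{ if }s\ge-\lambda^{-4},\qquad
\psi(s)+|s|\psi'(s)\le e^{-\lambda^2/2}\ \text{ if }s\le-\lambda^{-2}.
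\end{equation}
Hence $F(\hat y)\le F(0)=o(1)$, which gives the sure bounds
\begin{equation}
\label{apriori}
|\hat y|\le3\lambda,\qquad\frac1q\sum_t\psi(a_t^\top\hat y-\sigma_t)\le\lambda.
\end{equation}
Since $F$ is strongly convex with modulus $1/\lambda$,
\begin{equation}
\label{deletion}
\text{deleting term $t$ moves the minimizer by at most }\lambda^{21}|a_t|/q.
\end{equation}
Both \eqref{apriori} and \eqref{deletion} remain true after other terms are deleted or $F$ is restricted to a subspace.

Let $F_t$ be $F$ without term $t$, let $\hat y_t$ be its minimizer, and put $H_t:=\nabla^2F_t(\hat y_t)$. These are independent of $(a_t,\sigma_t)$. Define
\begin{equation*}
\mu_t:=\psi'(a_t^\top\hat y-\sigma_t),\quad
\nu_t:=\psi''(a_t^\top\hat y-\sigma_t),\quad
H:=\frac I\lambda+\frac1q\sum_t\nu_ta_ta_t^\top,\quad
\chi:=\frac{\tr H^{-1}}q.
\end{equation*}
The optimality condition for $\hat y$ is
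\begin{equation}
\label{kkt}
v=\frac{\hat y}\lambda+\frac1q\sum_t\mu_ta_t.
\end{equation}
By Fact~\ref{fact:conc}, w.o.p.,
\begin{equation}
\label{norms}
|a_t|^2\le2q,\qquad\Big\|\frac1q\sum_ta_ta_t^\top\Big\|\le C\lambda^{2\alpha},\qquad|a_t^\top\hat y_t|\le3\lambda^2.
\end{equation}

\begin{lemma}
\label{lemma:loo}
If the vector $b$ is a function of the samples other than $t$, then $b^\top(\hat y-\hat y_t)\prec|b|/p$. Moreover,
\begin{align}
a_t^\top\hat y&=a_t^\top\hat y_t-\chi\mu_t+O_\prec(p^{-1/2}),\label{response}\\
1&=\frac\chi\lambda+\frac1q\sum_t\frac{\chi\nu_t}{1+\chi\nu_t}+O_\prec(p^{-1/2}).\label{trace}
\end{align}
\end{lemma}
\begin{proof}
Let $\Delta:=-\mu_tH_t^{-1}a_t/q$. For $s\ne t$, the vector $H_t^{-1}a_s$ is independent of $a_t$, so $a_s^\top\Delta\prec p^{-1/2}$. Taylor's formula gives
\begin{equation*}
\nabla F_t(\hat y_t+\Delta)=H_t\Delta+\frac1q\sum_{s\ne t}O_\prec(p^{-1})\,a_s.
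\end{equation*}
By \eqref{norms}, the last term has norm $O_\prec(p^{-1})$. By \eqref{kkt}, $\nabla F_t(\hat y)=-\mu_ta_t/q=H_t\Delta$. Strong convexity then yields
\begin{equation}
\label{expansion}
|\hat y-\hat y_t-\Delta|\prec p^{-1}.
\end{equation}
The first claim follows because $H_t^{-1}b$ is independent of $a_t$.

By \eqref{expansion}, $a_s^\top(\hat y-\hat y_t)\prec p^{-1/2}$ for $s\ne t$. So $\tilde H_t:=H-\nu_ta_ta_t^\top/q$ satisfies $\|\tilde H_t-H_t\|\prec p^{-1/2}$. The inverses of $H$, $H_t$, $\tilde H_t$ have norm at most $\lambda$, and $\tilde H_t^{-1}-H^{-1}$ has rank at most one. By Fact~\ref{fact:conc}, $a_t^\top H_t^{-1}a_t-\tr H_t^{-1}\prec p^{1/2}$. Therefore both $a_t^\top H_t^{-1}a_t/q$ and $\tilde\chi_t:=a_t^\top\tilde H_t^{-1}a_t/q$ equal $\chi+O_\prec(p^{-1/2})$. With \eqref{expansion}, this gives \eqref{response}. Finally, the Sherman--Morrison formula gives
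\begin{equation*}
q=\tr(H^{-1}H)=\frac{q\chi}\lambda+\sum_t\frac{\tilde\chi_t\nu_t}{1+\tilde\chi_t\nu_t},
\end{equation*}
which proves \eqref{trace}.
\end{proof}

The next lemma shows that the smooth penalty enforces the constraints exactly.

\begin{lemma}
\label{lemma:feasible}
W.o.p., $|y|\le C$ on $\mathcal P$, $(3\lambda^9)^{-1}\le\chi\le\lambda$, $a_t^\top\hat y\le\sigma_t-\lambda^{-4}$ for all $t$, and $h_{\mathcal P}(v)=v^\top\hat y+o(1)$.
\end{lemma}
\begin{proof}
By symmetry and the Paley--Zygmund inequality, $\Prob(a^\top b\ge1/2)\ge c_0$ for all unit vectors $b$. For a constant $C_1$, at least $C_1^\alpha q/2$ indices have $\sigma_t\le C_1$, w.o.p. If $C_1$ is large, Fact~\ref{fact:vc} applied to these indices gives $|y|\le2C_1$ on $\mathcal P$.

Clearly $\chi\le\lambda$. By Jensen's inequality, \eqref{norms}, \eqref{psi} and \eqref{apriori},
\begin{equation*}
\frac1\chi\le\frac{\tr H}q\le\frac1\lambda+\frac2q\sum_t\nu_t\le3\lambda^9.
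\end{equation*}
If $a_t^\top\hat y>\sigma_t-\lambda^{-4}$, then $\chi\mu_t\ge\lambda^3/12$ by \eqref{psi}. So \eqref{response} gives $a_t^\top\hat y_t\ge\lambda^3/12-1$, which contradicts \eqref{norms}. In particular $\hat y\in\mathcal P$.

For $y\in\mathcal P$, all slacks of $(1-1/\lambda)y$ are at least $\lambda^{-2}$. Hence $-v^\top\hat y\le F(\hat y)\le F((1-1/\lambda)y)\le-v^\top y+o(1)$.
\end{proof}

We now separate the mean of $\hat y$ from its fluctuation. Let
\begin{equation*}
\bar y:=\E\hat y,\qquad\bar r:=(\E|\hat y-\bar y|^2)^{1/2},\qquad g_t:=a_t^\top(\hat y_t-\bar y).
\end{equation*}
By Lemma~\ref{lemma:feasible} and \eqref{apriori}, $|\bar y|+\bar r\le C$. The next lemma says that the $g_t$ behave on average like independent copies of $\bar rG$. This is the origin of the Gaussian term in \eqref{body}.

\begin{lemma}
\label{lemma:law}
For deterministic $b$,
\begin{equation}
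\label{conc}
b^\top(\hat y-\bar y)\prec p^{-1/2}|b|,\qquad|\hat y-\bar y|^2-\bar r^2\prec p^{-1/2}.
\end{equation}
Let $y$ be deterministic with $|y|\le C$. Let $f(z,\sigma)$, with $z\in\real^3$, be a deterministic function such that $|f|+|\nabla_zf|\le\lambda^C(1+|z|^2)$. Then
\begin{equation}
\label{law}
\E\Big|\frac1q\sum_tf(a_t^\top\bar y,a_t^\top y,g_t,\sigma_t)-\frac Mq\,\E f(a^\top\bar y,a^\top y,\bar rG,\sigma)\Big|\le p^{-1/13}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Concentration.} Let $X$ be $b^\top\hat y$ with $|b|=1$, or $|\hat y-\bar y|^2$. Let $X_t$ be the same expression in $\hat y_t$. Lemma~\ref{lemma:loo} gives $X-X_t\prec1/p$; in the second case, apply it to the vector $\hat y_t-\bar y$ and use \eqref{deletion}. By \eqref{apriori}, $\|X-X_t\|_{L^k}\prec1/p$ for each fixed $k\ge2$. Since $X_t$ does not depend on sample $t$, the $t$-th increment of the Doob martingale of $X$ has $L^k$ norm at most $2\|X-X_t\|_{L^k}$. Burkholder's inequality gives $\|X-\E X\|_{L^k}\prec\sqrt M/p\prec p^{-1/2}$, and \eqref{conc} follows.

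Write $a=N\zeta$ and $\theta:=N^\top(\hat y-\bar y)$. The columns of $N$ have norm at most one, and their squared norms sum to $q$. The same moment bound thus gives $\E\sum_j|\theta_j|^k\prec p^{1-k/2}$ for every $k\ge2$. Hence $\sup_j|\theta_j|\prec p^{-1/2}$.

\emph{Averaging.} All arguments $z$ in \eqref{law} are sub-Gaussian at scale $O(\lambda)$. Projecting them on the ball of radius $\lambda^3$ causes a negligible error, so we may assume that $f$ and its Lipschitz constant in $z$ are at most $\lambda^C$. Let
\begin{equation*}
\Psi(y'):=\E f(a^\top\bar y,a^\top y,a^\top(y'-\bar y),\sigma),\qquad
Y_t:=f(a_t^\top\bar y,a_t^\top y,g_t,\sigma_t)-\Psi(\hat y_t).
\end{equation*}
Then $Y_t$ has mean zero given the other samples. For $s\ne t$, define $Y_t^s$ like $Y_t$, but with term $s$ also deleted from $F$. This moves $\hat y_t$ by a vector that is independent of $a_t$ and bounded by \eqref{deletion}, so $\E|Y_t-Y_t^s|\prec p^{-1/2}$. Since $\E Y_t^sY_s=0$, we get $\E Y_tY_s\prec p^{-1/2}$, and then $\E|q^{-1}\sum_tY_t|\prec p^{-1/4}$. Also $\Psi(\hat y_t)-\Psi(\hat y)\prec p^{-1/2}$. It remains to show that
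\begin{equation}
\label{clt}
\Psi(\hat y)-\E f(a^\top\bar y,a^\top y,\bar rG,\sigma)\prec p^{-1/12}.
\end{equation}

\emph{Gaussian approximation.} Condition on $\hat y$. The first three arguments of $f$ in $\Psi(\hat y)$ are linear forms in $\zeta$ with coefficients $\theta':=N^\top\bar y$, $\theta'':=N^\top y$ and $\theta$. Call $j$ large if $|\theta'_j|+|\theta''_j|>p^{-1/4}$. There are $O(p^{1/2})$ large indices, so setting $\theta_j=0$ on them costs $O_\prec(p^{-1/4})$.

Next replace the remaining $\zeta_j$ by Gaussians, one at a time. Smoothing $f$ at scale $\beta$ costs $O_\prec(\beta)$ and makes its third derivatives $O_\prec(\beta^{-2})$. The cubes of the coefficients involved sum, in absolute value, to $O_\prec(p^{-1/4})$. With $\beta=p^{-1/12}$, Lindeberg's replacement therefore costs $O_\prec(p^{-1/12})$.

The third form is now Gaussian. By \eqref{conc}, its variance is $\bar r^2+O_\prec(p^{-1/2})$, and its covariances with the Gaussian parts of the other two forms are $O_\prec(p^{-1/4})$. Since $\|Q_1^{1/2}-Q_2^{1/2}\|\le\|Q_1-Q_2\|^{1/2}$ for covariance matrices, replacing it by $\bar rG$ costs $O_\prec(p^{-1/8})$. Undoing Lindeberg's replacement in the first two forms gives \eqref{clt}.
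\end{proof}

Let $\hat\mu:=(q^{-1}\sum_t\mu_t^2)^{1/2}$.

\begin{lemma}
\label{lemma:identities}
We have $\bar r\ge\lambda^{-C}$ and, with probability $1-o(1)$,
\begin{equation}
\label{identities}
\chi\hat\mu=\bar r+o(1),\qquad\frac1q\sum_t\mu_t\frac{g_t}{\bar r}=\hat\mu+o(1).
\end{equation}
\end{lemma}
\begin{proof}
For $\beta\in[0,\lambda]$, let $\eta_\beta(s)$ be the unique solution of $\eta=\psi'(s-\beta\eta)$. Its derivative $\eta_\beta'(s)$ is $\psi''/(1+\beta\psi'')$ evaluated at $s-\beta\eta_\beta(s)$. Both functions are bounded and Lipschitz in $(s,\beta)$, with constants $\lambda^C$. Put $s_t:=a_t^\top\bar y+g_t-\sigma_t=a_t^\top\hat y_t-\sigma_t$. By \eqref{response},
\begin{equation*}
\mu_t=\eta_\chi(s_t)+O_\prec(p^{-1/2}),\qquad
\frac{\nu_t}{1+\chi\nu_t}=\eta_\chi'(s_t)+O_\prec(p^{-1/2}).
\end{equation*}
Consider $f=z_3\eta_\beta(z_1+z_3-\sigma)-\bar r^2\eta_\beta'(z_1+z_3-\sigma)$. By Gaussian integration by parts, the inner expectation in \eqref{law} is zero. Apply \eqref{law} and Markov's inequality on a grid of values of $\beta$ with mesh $p^{-1/50}$. With probability $1-o(1)$, all the resulting sums are at most $p^{-1/50}$ in absolute value. Passing to $\beta=\chi$ and using \eqref{trace}, we get
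\begin{equation}
\label{first}
\frac1q\sum_t\mu_tg_t=\frac{\bar r^2}\chi-\frac{\bar r^2}\lambda+O(p^{-c}).
\end{equation}
On the other hand, multiply \eqref{kkt} by $\hat y-\bar y$ and use \eqref{response} and \eqref{conc}:
\begin{equation}
\label{second}
\frac1q\sum_t\mu_tg_t=\chi\hat\mu^2-\frac{\bar r^2}\lambda+O(p^{-c}).
\end{equation}
Comparing \eqref{first} and \eqref{second} gives $\chi^2\hat\mu^2=\bar r^2+O(p^{-c})$. By \eqref{kkt} and \eqref{norms}, $1/4\le|v-\hat y/\lambda|\le C\lambda^\alpha\hat\mu$. So both $\chi$ and $\hat\mu$ lie in $[\lambda^{-C},\lambda^C]$. It follows that the deterministic number $\bar r$ is at least $\lambda^{-C}$, and that $\chi\hat\mu=\bar r+O(p^{-c})$. Dividing \eqref{second} by $\bar r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
By Lemma~\ref{lemma:feasible} and \eqref{conc}, it suffices to prove $v^\top\bar y=h_{\mathcal C_a}(v)+o(1)$. This statement is deterministic, so we may argue on events of probability $1-o(1)$. The law of $\sigma$, multiplied by $M/q$, has density $(1+o(1))\alpha\sigma^{\alpha-1}$ on $[\lambda^{-1},\lambda^2]$. For bounded deterministic $(y,r)$, \eqref{law} and \eqref{J integral} therefore give
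\begin{equation}
\label{empirical J}
\frac1q\sum_t\Big(a_t^\top y+r\frac{g_t}{\bar r}-\sigma_t\Big)_+^2=J_a(y,r)+o(1).
\end{equation}

\emph{Upper bound.} By \eqref{response} and Lemma~\ref{lemma:feasible}, $a_t^\top\hat y_t-\sigma_t\le\chi\mu_t$. So \eqref{empirical J} at $(\bar y,\bar r)$ and \eqref{identities} give
\begin{equation}
\label{almost in}
\sqrt{J_a(\bar y,\bar r)}\le\bar r+o(1).
\end{equation}
Mix $(\bar y,\bar r)$ with the point $(0,r_0)$ of Lemma~\ref{lemma:body}, giving the latter a suitable weight $o(1)$. Convexity shows that $(1-o(1))\bar y\in\mathcal C_a$, so $v^\top\bar y\le h_{\mathcal C_a}(v)+o(1)$.

\emph{Lower bound.} Fix $0<\varepsilon<1$. Mixing an optimal pair with $(0,r_0)$ gives a bounded pair $(y,r)$ with $v^\top y=(1-\varepsilon)h_{\mathcal C_a}(v)$ and $\sqrt{J_a(y,r)}\le r-\varepsilon r_0/2$. By \eqref{empirical J} and the Cauchy--Schwarz inequality,
\begin{equation*}
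\frac1q\sum_t\mu_t\Big(a_t^\top y+r\frac{g_t}{\bar r}-\sigma_t\Big)\le r\hat\mu.
\end{equation*}
By \eqref{identities}, the middle term on the left contributes $r\hat\mu+o(1)$. With \eqref{kkt}, this gives $v^\top y\le q^{-1}\sum_t\mu_t\sigma_t+o(1)$.

The slack $\sigma_t-a_t^\top\hat y$ is either at most $\lambda^{-2}\le\sigma_t/\lambda$, or covered by the last bound in \eqref{psi}. So $\mu_t(\sigma_t-a_t^\top\hat y)\le\mu_t\sigma_t/\lambda+e^{-\lambda^2/2}$. Summing and using \eqref{kkt},
\begin{equation*}
\Big(1-\frac1\lambda\Big)\frac1q\sum_t\mu_t\sigma_t\le\frac1q\sum_t\mu_ta_t^\top\hat y+o(1)\le v^\top\hat y+o(1).
\end{equation*}
Hence $v^\top\bar y\ge(1-\varepsilon)h_{\mathcal C_a}(v)-o(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}
\label{sec:proof shape}

The constraints that matter occur when $d_i(t)$ is close to a bound. Most of these times are far apart, so their regressors are nearly independent. We satisfy the few remaining constraints by passing to a subspace of small codimension. Fix the exponent $D$ of the failure probability. Constants in Steps~2, 4 and~5 may depend on it.

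\emph{Step 1: normalization.} Choose $P\in\real^{p\times q}$ with range $\mathcal F$ and $P^\top\Sigma P=I$. If $P^\top v=0$, then \eqref{shape} is trivial. Otherwise substitute $z=\vartheta_qPy$, and rename $P^\top w(t)$ as $w(t)$ and $P^\top v/|P^\top v|$ as $v$. Let $\zeta(t)$ be $(d(t),e(t))$ with entries scaled to unit variance. Then
\begin{equation*}
w(t)=\sum_{k\ge0}N_k\zeta(t-k),\qquad\sum_kN_kN_k^\top=I,\qquad\|N_k\|\le Ce^{-ck},
\end{equation*}
and the term $k=0$ does not involve $d(t)$. For the decay, note that the covariance $Q$ of $d+B\Theta e$ satisfies $\Sigma_x=A_0\Sigma_xA_0^\top+Q$. So Assumption~\ref{ass:exp} gives $A_0^kQ(A_0^k)^\top\preceq2^{-\lfloor k/L\rfloor}\Sigma_x$. The vector $a:=w(0)$ is regular, and $\mathcal C\cap\mathcal F=P\mathcal C_a$.

Write $d_i(t)=\delta\xi_t\phi(U_t)$ and set
\begin{equation*}
\sigma_t:=(TU_t/q)^{1/\alpha},\qquad R:=p^{1/(4L\alpha)},\qquad\ell:=\lceil\lambda^2\rceil.
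\end{equation*}
Call $t$ \emph{near} if $\sigma_t\le R$. This has probability $\varpi:=qR^\alpha/T\le p^{-3/(4L)}$. The constraints \eqref{Z} become
\begin{equation}
\label{constraints}
-\xi_tw(t)^\top y\le\delta(1-\phi(U_t))/\vartheta_q,\qquad
\xi_tw(t)^\top y\le\delta(1+\phi(U_t))/\vartheta_q.
\end{equation}
By Assumption~\ref{ass:dist}, the first bound is $(1+o(1))\sigma_t$ at near times, uniformly, and all other bounds are at least $R/2$. Let $\mathcal Y$ be the set defined by \eqref{constraints} for $0\le t<T$. By Lemma~\ref{lemma:body}, it suffices to prove that $|y|\le C$ on $\mathcal Y$ and $h_{\mathcal Y}(v)=h_{\mathcal C_a}(v)+o(1)$.

Let $w^\ell(t):=\sum_{k\le\ell}N_k\zeta(t-k)$. It depends only on the \emph{block} of times $\{t-\ell,\dots,t\}$. Markov's inequality and a union bound give a constant $c_1>0$ such that, w.o.p., for all $0\le t<T$,
\begin{equation}
\label{truncation}
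|w(t)-w^\ell(t)|\le e^{-2c_1\lambda^2},\qquad\sigma_t\ge e^{-c_1\lambda^2}.
\end{equation}

\emph{Step 2: sorting the times.} The \emph{type} of $t$ records which of $[0,\lambda^{-1})$, $[\lambda^{-1},\lambda^2]$, $(\lambda^2,R]$, $(R,\infty)$ contains $\sigma_t$. Split the near times in $[-\ell,T)$ into \emph{clusters} by cutting at gaps larger than $\ell$. Blocks from different clusters are disjoint. A near time in $[0,T)$ is
\begin{itemize}[leftmargin=14pt]
\item \emph{good} if it is alone in its cluster and $\lambda^{-1}\le\sigma_t\le\lambda^2$;
\item \emph{idle} if it is alone in its cluster and $\sigma_t>\lambda^2$;
\item \emph{bad} otherwise.
\end{itemize}
The expected number of near times that are not alone is at most $4\ell T\varpi^2\le4\ell qp^{-1/(2L)}$. Their indicators are independent within each residue class modulo $2\ell+1$. The expected number of times with $\sigma_t\le s$ is $qs^\alpha$ for $s\le R$. Chernoff's bound thus shows that, w.o.p., there are $(1+o(1))q\lambda^{2\alpha}$ good times and $o(q)$ bad times. A cluster with more than $k_0$ elements exists with probability at most $2T(\ell\varpi)^{k_0}$, which is below $p^{-D-1}$ for a constant $k_0$.

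From now on we condition on types with these properties. All entries of all $\zeta(t)$ remain independent, symmetric and uniformly sub-Gaussian.

\emph{Step 3: coupling and upper bound.} Let $t$ be good. For $t-\ell\le s<t$, the variable $U_s$ is uniform on $(\varpi,1]$. In the formula for $w(t)$, replace these $U_s$ by $(U_s-\varpi)/(1-\varpi)$, and replace all $\zeta(s)$ with $s<t-\ell$ by fresh unconditioned copies. Multiply the result by $-\xi_t$ and call it $a_t$.

The good pairs $(a_t,\sigma_t)$ are then distributed as in Section~\ref{sec:iid}. They are independent of the blocks of the bad and idle times. Each $U_s$ moved by at most $\varpi$, so H\"older continuity of $\phi$ and the decay of $N_k$ give, w.o.p.,
\begin{equation}
\label{coupling}
|a_t+\xi_tw(t)|\le p^{-c}\quad\text{for all good }t.
\end{equation}
Let $\mathcal P$ and $F$ be built from the good pairs. Since $\sigma_t\ge1/\lambda$, every $y\in\mathcal Y$ lies in $(1+o(1)+\lambda p^{-c}|y|)\mathcal P$. By Proposition~\ref{prop:iid}, this gives first $|y|\le C$, and then $h_{\mathcal Y}(v)\le h_{\mathcal C_a}(v)+o(1)$.

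\emph{Step 4: the bad times.} Let $W$ have as columns the vectors $w^\ell(t)$ at the bad times, and let $q_0=o(q)$ be their number. We claim that, w.o.p.,
\begin{equation}
\label{gram}
W^\top W\succeq cqI.
\end{equation}
For a unit vector $b$, write $Wb=\sum_{k\le\ell}N_k\sum_tb_t\zeta(t-k)=:\Xi_b\zeta$. Then $\|\Xi_b\|\le\sum_k\|N_k\|\le C$. In the same way, the columns of $\Xi_b$ that multiply the sequence $d_i$ have total Frobenius norm at most $C$. Only these entries of $\zeta$ are affected by the conditioning, so $\E|Wb|^2\ge\|\Xi_b\|_F^2-C$. By Parseval's identity,
\begin{equation*}
\|\Xi_b\|_F^2=\int_0^1\Big|\sum_tb_te^{2\pi\mathrm it\omega}\Big|^2S(\omega)\,d\omega,\qquad
S(\omega):=\Big\|\sum_{k\le\ell}N_ke^{2\pi\mathrm ik\omega}\Big\|_F^2.
\end{equation*}
We have $S\le Cq$ and $\int S\ge q/2$, so $S\ge q/4$ on a set $\Omega$ of measure at least $c$. Suppose $b$ is supported on one cluster, and hence has at most $k_0$ nonzero entries. By Fact~\ref{fact:nazarov}, the trigonometric sum can be below a small constant only on a set of measure at most $|\Omega|/2$. Thus $\|\Xi_b\|_F^2\ge cq$. This extends to all unit $b$, because different clusters use disjoint columns of $\Xi_b$. Hence $\E W^\top W\succeq cqI$.

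By Fact~\ref{fact:conc}, for any fixed $c'>0$, the quantity $|Wb|^2$ deviates from its mean by more than $c'q$ with probability exponentially small in $q$. A $1/4$-net of the unit sphere has at most $9^{q_0}=e^{o(q)}$ points, and \eqref{gram} follows.

For deterministic $y$, the same net and Fact~\ref{fact:conc} give $|W^\top y|\le C(\sqrt{q_0}+\lambda)|y|$ w.o.p. Let $\Pi$ be the orthogonal projection onto $\mathcal F':=\ker W^\top$. By \eqref{gram},
\begin{equation}
\label{projection}
|y-\Pi y|\le C|W^\top y|/\sqrt q\quad\text{for all }y.
\end{equation}
So $|y-\Pi y|=o(|y|)$ w.o.p.\ for each deterministic $y$.

\emph{Step 5: lower bound.} Apply the last estimate to $v$ and to a maximizer of $v^\top y$ on $\mathcal C_a$. Since $\mathcal C_a$ contains a ball of constant radius, we get $|\Pi v|=1-o(1)$ and $h_{\mathcal C_a\cap\mathcal F'}(v)\ge h_{\mathcal C_a}(v)-o(1)$.

Let $\hat y$ minimize $F$ over $\mathcal F'$. Given $W$, this is an instance of Section~\ref{sec:iid} in dimension $q-o(q)$. Its regular vector is $\Pi a$, viewed in $\mathcal F'$, and its body is $\mathcal C_a\cap\mathcal F'$. Proposition~\ref{prop:iid} gives $|\hat y|\le C$ and $v^\top\hat y\ge h_{\mathcal C_a}(v)-o(1)$. It remains to show that $(1-o(1))\hat y\in\mathcal Y$.

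First, w.o.p., $-\xi_tw(t)^\top\hat y\le\sigma_t$ at all near times. At good times this follows from \eqref{coupling} and the slack $\lambda^{-4}$ in Proposition~\ref{prop:iid}. At bad times it follows from $w^\ell(t)^\top\hat y=0$ and \eqref{truncation}. At idle times $w^\ell(t)$ is independent of $\hat y$, so $|w(t)^\top\hat y|\le C\lambda<\sigma_t$.

For the other constraints in \eqref{constraints}, it suffices to prove $w(t)^\top\hat y\prec1$ for every $t$, since $R$ is a positive power of $p$. At most two clusters have an element within distance $\ell$ of $t$. Remove them. This deletes at most two terms from $F$, leaving $F'$, and at most $2k_0$ columns from $W$, enlarging $\mathcal F'$ to $\mathcal F''$. Let $y'$ and $y''$ minimize $F'$ over $\mathcal F'$ and $\mathcal F''$, respectively.

By \eqref{deletion}, $|\hat y-y'|\prec p^{-1/2}$. The vector $y''$ has norm at most $3\lambda$, and it is independent of $w^\ell(t)$ and of the deleted columns. Hence $w^\ell(t)^\top y''\prec1$ and $|W^\top y''|\prec1$. By \eqref{projection}, $|y''-\Pi y''|\prec p^{-1/2}$. The Hessian of $F'$ has norm $O_\prec(1)$ everywhere, and $\nabla F'(y'')$ is orthogonal to $\mathcal F''$. Therefore
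\begin{equation*}
\frac{|y'-y''|^2}{2\lambda}\le F'(y')-F'(y'')\le F'(\Pi y'')-F'(y'')\prec p^{-1}.
\end{equation*}
Thus $|\hat y-y''|\prec p^{-1/2}$. With $|w^\ell(t)|\prec p^{1/2}$ and \eqref{truncation}, we obtain $w(t)^\top\hat y\prec1$. This completes the proof. \hfill$\square$

\begin{remark}[Directions must be fixed in advance]
In the case of Proposition~\ref{prop:ellipsoid}, the point $\hat y$ of Step~5 has $|\bar y|\ge\sqrt{2\pi/3}-o(1)$. By \eqref{almost in}, $\bar r^2\ge|\bar y|^3/6-o(1)$. By \eqref{conc}, $|\hat y|^2=|\bar y|^2+\bar r^2+o(1)$, so $|\hat y|>1.6$, whereas $\mathcal C_a$ has radius at most $1.5$. Hence \eqref{shape} does not hold for all $v$ simultaneously.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{sec:proof threshold}

By convexity and \eqref{Z}, a gain $K$ satisfies \eqref{rob-inv} if and only if, for all $j$ and $k$,
\begin{equation}
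\label{explicit}
\sum_{i=1}^nh_{\mathcal Z_i}(\mathrm S_{ki}w^j_K)\le1-\delta\|\mathrm S_k\|_1-\mathrm S_k(A+BK)x^j.
\end{equation}
For deterministic $K$ and at most $p^L$ vertices, apply Theorem~\ref{thm:shape} with $\mathcal F=\real^p$ to all rows and all directions $\pm w^j_K$. W.o.p., the left side of \eqref{explicit} equals $(1+o(1))\vartheta_p\|\mathrm S_k\|_1h_{\mathcal C}(w^j_K)$ for all $j$ and $k$. Since $\vartheta_p/\rho(K)=(p\Gamma(K)/T)^{1/\alpha}$, statement~4 follows. Statement~2 follows by choosing $K$ with $\rho(K)$ close to $\rho^\star$. Statement~3 follows for the same $K$ from $\mathcal Z_i\subseteq C\vartheta_p\mathcal C$.

For statement~1 we must exclude all gains at once. Choose $\varepsilon'>0$, depending only on $\varepsilon$ and $\alpha$, such that $\beta:=(1-\varepsilon')\vartheta_n>\rho^\star$. By \eqref{rho}, no $K$ satisfies all the affine inequalities
\begin{equation}
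\label{family}
\beta\|\mathrm S_k\|_1\,y^\top w^j_K\le1-\delta\|\mathrm S_k\|_1-\mathrm S_k(A+BK)x^j,
\end{equation}
indexed by $j$, $k$ and $y\in\mathcal C$.

Finitely many of these inequalities already confine $K$ to a compact set. Indeed, let $y$ range over small positive and negative multiples of the coordinate vectors. As $\mathcal S$ is bounded, for each $K$ and $j$ some $k$ has $\mathrm S_k(A+BK)x^j\ge0$. So \eqref{family} bounds $Kx^j$, and the $x^j$ span $\real^n$. By compactness and Helly's theorem, at most $nm+1$ of the inequalities \eqref{family} are already incompatible. Their triples $(j,k,y)$ are deterministic. It thus suffices to show that, for each of them, w.o.p., \eqref{explicit} implies \eqref{family} for all $K$.

Fix a triple. All vectors $w^j_K$ lie in $\mathcal L:=\real x^j\times\real^m$, which has dimension $m+1$. If $y\perp\mathcal L$, the implication holds because $0\in\mathcal Z_i$. Otherwise, $\mathcal F:=\mathcal L^\perp+\real y$ has dimension $n$. Pick $v\in\mathcal L$ with $v^\top y=1$, so that $h_{\mathcal C\cap\mathcal F}(\pm v)\ge1$. By Theorem~\ref{thm:shape}, $h_{\mathcal Z_i\cap\mathcal F}(\pm v)\ge\beta$ for all $i$, w.o.p. By convexity there is $z_i\in\mathcal Z_i\cap\mathcal F$ with $v^\top z_i=\beta\sign\mathrm S_{ki}$. This means $z_i\in\beta\sign(\mathrm S_{ki})\,y+\mathcal L^\perp$. Hence, for every $K$,
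\begin{equation*}
\sum_ih_{\mathcal Z_i}(\mathrm S_{ki}w^j_K)\ge\sum_i\mathrm S_{ki}z_i^\top w^j_K=\beta\|\mathrm S_k\|_1\,y^\top w^j_K,
\end{equation*}
which is the required implication. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ellipsoid}}
\label{sec:proof ellipsoid}

Here $\alpha=1$. Let $X:=w(0)^\top y$ and $s:=(y^\top\Sigma y)^{1/2}$. Then $y\in\mathcal C$ if and only if $\E|X+rG|^3\le6r^2$ for some $r\ge0$. We use a classical convexity argument for moments of symmetric sums \cite{eaton}. For each real $b$, the function $\tau\mapsto|b+\sqrt\tau|^3+|b-\sqrt\tau|^3$ is convex. Indeed, its derivative is $6|b|$ for $\tau\le b^2$ and $3\sqrt\tau+3b^2/\sqrt\tau$ for $\tau\ge b^2$.

Let $\zeta$ be symmetric with unit variance, and uniform or binary. The distribution functions of $\zeta^2$ and $G^2$ cross once, and $G^2$ has the heavier tail. So $\zeta^2$ is smaller than $G^2$ in convex order, and replacing the summands of $X$ by Gaussians cannot decrease the third absolute moment:
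\begin{equation*}
\E|X+rG|^3\le2\sqrt{2/\pi}\,(s^2+r^2)^{3/2}.
\end{equation*}
For $s^2\le2\pi/3$ and $r^2=4\pi/3$, the right side is at most $8\pi=6r^2$. This proves the first inclusion.

For the second, $r=0$ forces $y=0$, so let $r>0$. Jensen's inequality gives $\E|X+rG|^3\ge r^3f(s/r)$, where
\begin{equation*}
f(\tau):=\E|\tau+G|^3=(\tau^3+3\tau)\,\Prob(|G|\le\tau)+\sqrt{2/\pi}\,(\tau^2+2)e^{-\tau^2/2}.
\end{equation*}
Direct evaluation gives $f(0.76)>3.043$ and $3.97<f'(0.76)<4<f'(0.77)$. So the convex function $f(\tau)-4\tau$ has its minimum in $[0.76,0.77]$, and this minimum exceeds $0.003-0.03\cdot0.01>0$. Thus $y\in\mathcal C$ implies $4sr^2\le6r^2$, that is, $s\le3/2$. \hfill$\square$

\section{Example}
\label{sec:example}

Consider a ring of $n$ compartments. Each passes a fixed fraction $\gamma\in(0,1)$ of its state to the next, and a single input acts on the first. With coordinate vectors $\mathsf e_j$ indexed modulo $n$, this means $A\mathsf e_j=\gamma\mathsf e_{j+1}$ and $B=\mathsf e_1$. The experiment is in open loop, and the input and all disturbance entries are uniform on $[-\delta,\delta]$. For a fixed margin $\eta\in(0,1-\gamma)$, we constrain the total deviation by
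\begin{equation*}
\mathcal S=\{x\colon\|x\|_1\le n\delta/(1-\gamma-\eta)\}.
\end{equation*}
This polytope has $2n$ vertices. The covariance $\Sigma$ is diagonal, with
\begin{equation*}
\Sigma_{jj}=\frac{\delta^2}3\Big(\frac1{1-\gamma^2}+\frac{\gamma^{2(j-1)}}{1-\gamma^{2n}}\Big),\qquad j=1,\dots,n.
\end{equation*}
These entries differ by at most a factor two, so Assumption~\ref{ass:exp} holds with $L$ independent of $n$. Formula \eqref{rho} becomes
\begin{equation*}
\rho(K)=\min_j\frac{\gamma+\eta-\|(A+BK)\mathsf e_j\|_1}{n\,h_{\mathcal C}((\mathsf e_j,K\mathsf e_j))}.
\end{equation*}
For $K=0$ every numerator equals $\eta$. For any $K$, the numerator at $j=n-1$ is at most $\eta$. Proposition~\ref{prop:ellipsoid} then gives
\begin{equation*}
\sqrt{2\pi}-o(1)\le\frac{\eta\,\Gamma}{n\sqrt{1-\gamma^2}}\le\frac{3\sqrt3}2.
\end{equation*}
Since $\mathcal V_T$ shrinks as $T$ grows, Theorem~\ref{thm:threshold} shows that, w.o.p., the linear program is
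\begin{equation*}
\text{infeasible if }\ T\le2.50\,\frac{\sqrt{1-\gamma^2}}\eta\,n^2,\qquad
\text{feasible if }\ T\ge2.60\,\frac{\sqrt{1-\gamma^2}}\eta\,n^2.
\end{equation*}
By comparison, the rank condition that makes $\mathcal V_T$ bounded \cite[Prop.~1]{bisoffi} needs only $n+1$ samples.

\section{Conclusion}

For large systems with random box-bounded disturbances, observed along one mixing trajectory, we found the limit shape of the consistent models in fixed directions. It gives the length at which the linear program for robust invariance becomes feasible. This length is asymptotically exact for polynomially many vertices and $m=o(n)$, and correct up to a constant factor in the other cases covered by our assumptions.

The results are asymptotic, and the proof gives no useful estimate of the dimension from which they are accurate. Other open points are (i)~the exact design threshold when $m$ is proportional to $n$ or the vertices are exponentially many, (ii)~lengths $T$ proportional to $n$, (iii)~disturbance sets that couple the rows of the model, and (iv)~marginally stable experiments such as the platoon in \cite{bisoffi}.

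\begin{thebibliography}{99}

\bibitem{blanchini} F.~Blanchini and S.~Miani, \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{bisoffi} A.~Bisoffi, C.~De Persis, and P.~Tesi, ``Controller design for robust invariance from noisy data,'' arXiv:2007.13181, 2020.

\bibitem{bai} E.-W. Bai, H.~Cho, and R.~Tempo, ``Convergence properties of the membership set,'' \emph{Automatica}, vol.~34, 1998.

\bibitem{akcay} H.~Ak\c{c}ay, ``The size of the membership-set in a probabilistic framework,'' \emph{Automatica}, vol.~40, 2004.

\bibitem{yineykov} Y.~Yi and M.~Neykov, ``Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise,'' \emph{Bernoulli}, vol.~30, 2024.

\bibitem{li} Y.~Li, J.~Yu, L.~Conger, T.~Kargin, and A.~Wierman, ``Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis,'' in \emph{Proc. ICML}, 2024.

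\bibitem{xuli} H.~Xu and Y.~Li, ``Non-asymptotic analysis of set membership estimation for linear systems with disturbances bounded by convex sets,'' arXiv:2406.00574, 2024.

\bibitem{yiluyu} H.~Yi, C.~Lu, and J.~Yu, ``Achieving $\tilde O(1/\epsilon)$ sample complexity for bilinear systems identification under bounded noises,'' arXiv:2603.20819, 2026.

\bibitem{musavi} N.~Musavi, Z.~Guo, G.~E. Dullerud, and Y.~Li, ``Finite sample identification of analytic nonlinear systems,'' arXiv:2608.29908, 2026.

\bibitem{zeng} X.~Zeng, J.~Yu, and N.~Ozay, ``System identification under bounded noise: Optimal rates beyond least squares,'' \emph{IEEE Control Systems Letters}, 2025.

\bibitem{gardner} E.~Gardner, ``The space of interactions in neural network models,'' \emph{J. Phys. A}, vol.~21, 1988.

\bibitem{shcherbina} M.~Shcherbina and B.~Tirozzi, ``Rigorous solution of the Gardner problem,'' \emph{Comm. Math. Phys.}, vol.~234, 2003.

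\bibitem{thrampoulidis} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.

\bibitem{stojnic} M.~Stojnic, ``Exact objectives of random linear programs and mean widths of random polyhedrons,'' arXiv preprint, 2024.

\bibitem{kabluchko} Z.~Kabluchko, ``Face numbers of high-dimensional Poisson zero cells,'' \emph{Proc. Amer. Math. Soc.}, vol.~151, 2023.

\bibitem{elkaroui13} N.~El Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu, ``On robust regression with high-dimensional predictors,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~110, 2013.

\bibitem{elkaroui18} N.~El Karoui, ``On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators,'' \emph{Probab. Theory Related Fields}, vol.~170, 2018.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

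\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, 1971.

\bibitem{nazarov} F.~L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' \emph{St. Petersburg Math. J.}, vol.~5, 1994.

\bibitem{eaton} M.~L. Eaton, ``A note on symmetric Bernoulli random variables,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.

\end{thebibliography}

\end{document}
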